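# Averaging Empirical Risk Minimizers with Discontinuous Losses: Dimension-Free Bias Bounds from the Generalization Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with $K$ samples of size $n$ can minimize the empirical risk once on their union, or once on each sample and average the results. Averaging reduces variance but not bias, and for discontinuous losses the known bias bounds require a fixed dimension. We show that the bias of an empirical risk minimizer is controlled by its expected generalization gap. The basic inequality holds for any bounded loss, any tie-breaking rule, and any class with a continuous symmetry. For agnostic classification with smooth, possibly nonlinear boundaries, we remove the symmetry assumption and prove a bias bound of order $(d/n)^{2/3}$ for all $d\le n$, with no logarithmic factor. For halfspaces, the worst-case excess risk of the average has exact order $K^{-1}(d/n)^{2/3}+(d/n)^{4/3}$. With $N=nK$ observations, a single fit therefore has rate $(d/N)^{2/3}$, while an average of $(N/d)^{2/5}$ fits attains the minimax rate $(d/N)^{4/5}$. We also bound the bias of the split points and leaf values of least squares regression trees.

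## Introduction

Fitting a model on several subsamples and averaging the fits is the basis of bagging (Breiman, 1996) and of one-round distributed learning. An average of independent fits has less variance than each fit, but the same bias. Its value therefore depends on how much smaller the bias of one fit is than its typical error.

For smooth losses, the bias can be computed by expanding the empirical first-order condition. This shows that averaging matches the fit on the merged data when there are not too many subsamples (Zhang, Duchi and Wainwright, 2013; Rosenblatt and Nadler, 2016). The zero-one loss has no first-order condition to expand, and neither does the split point of a tree. In these problems the empirical risk minimizer converges at rate $n^{-1/3}$ (Kim and Pollard, 1990; Bühlmann and Yu, 2002; Banerjee and McKeague, 2007). For halfspaces in growing dimension $d$, the rate is $(d/n)^{1/3}$ up to logarithms (Mukherjee, Banerjee and Ritov, 2021). Faster, minimax optimal rates are available if the loss is replaced by a kernel-smoothed one (Horowitz, 1992, 1993; Feng, Ning and Zhao, 2022).

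Banerjee, Durot and Sen (2019) and Shi, Lu and Song (2018) showed that averaging can improve the rate without changing the loss. The first paper bounds the bias of a one-dimensional threshold estimator by $o(n^{-1/2})$ and leaves its true order open. The second treats cube-root estimators in fixed dimension. It allows about $n^{1/6}$ subsamples, which gives squared error $N^{-5/7}$ up to logarithms from $N$ observations in total. Chen, Jing, Liu and Zhang (2024) relax this restriction and let the dimension grow, but they do so by smoothing the loss.

Another route to the bias is a rate of convergence to the symmetric limit law. Such rates are studied by Han and Kato (2022) for isotonic regression, and in the recent preprint arXiv:2612.50438 for linear classifiers. A cube-root rate of this kind gives bias $n^{-2/3}$ up to logarithms, so we do not claim that exponent as new for linear rules in fixed dimension. The limit law, however, is a fixed-dimensional object. To our knowledge, it has remained open whether the bias is of smaller order than the error when the dimension grows with the sample size, and hence whether averaging helps at all in that regime.

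Here we give a finite-sample argument that uses no limit law. A transformation of the data that permutes the hypothesis class leaves the minimal training loss unchanged. Differentiating this statement shows that the population gradient at the empirical minimizer has mean zero, up to the generalization gap. We prove this for arbitrary bounded losses and extend it to nonlinear classifiers without such a symmetry. For halfspaces we then determine the worst-case risk of averaging up to constants, simultaneously in the dimension, the subsample size and the number of subsamples.

## Problem Definition

### General Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_q$ for the $L^q$ norm. For a function $f$, $Pf=\int f\,dP$, and $\mathbb P_nf$ is its average over $W_1,\dots,W_n$. Positive constants $C$ and $c$ may change from line to line. Except in the result on trees, they depend only on the constant $L\ge1$ introduced below, as do the constants in $\asymp$. In particular, they do not depend on the dimension.

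### Data Generating Model

There are $K$ independent samples, each with $n$ independent observations from $P$, and $N=nK$. Each parameter $\theta\in\Theta$ has a loss function $\ell_\theta$ with values in $[0,1]$. The risk is $R(\theta)=P\ell_\theta$, and $\theta^*$ minimizes it. In this general setting we assume that empirical minima are attained and measurable.

In the *classification model*, an observation is $W=(Z,T,Y)$, with $T\in\mathbb R$ and $Y\in\{-1,1\}$. The classifier predicts the sign of $t-g_\theta(z)$, and

$$\ell_\theta(z,t,y)=\mathbf 1\{y(t-g_\theta(z))\le0\},\qquad \Theta=\{\theta\in\mathbb R^d:\|\theta\|\le2\}.$$

Let $\mathcal P$ be the set of distributions for which the following conditions hold for all unit vectors $a$.

**(A1)** For every $z$, the map $\theta\mapsto g_\theta(z)$ is $C^3$ on $\Theta$, and its second and third derivatives have operator norm at most $L$. The loss class has VC dimension at most $Ld$, and $E|a^\top\nabla g_0(Z)|^5\le L$.

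**(A2)** Given $Z=z$, the pair $(T,Y)$ has a density $f_y(t\mid z)$ that is $C^2$ in $t$, with $|f_y''|\le L$. The function $\psi=f_y'/f_y$, set to zero where $f_y=0$, satisfies $E[|\psi(W)|^5\mid Z]\le L$.

**(A3)** We have $\|\theta^*\|\le1$ and $R(\theta)-R(\theta^*)\ge\|\theta-\theta^*\|^2/L$ on $\Theta$. With $p=f_++f_-$,

$$E\big[p(g_{\theta^*}(Z)\mid Z)\,|a^\top\nabla g_{\theta^*}(Z)|\big]\ge1/L.$$

The last inequality says that every change of the parameter moves the boundary through the data. The model is agnostic, since the Bayes classifier need not belong to the class.

Halfspaces correspond to $g_\theta(z)=\theta^\top z$. With standard Gaussian covariates and logistic labels, they satisfy all three conditions with $L$ independent of $d$. A nonlinear family satisfying (A1) in the same way is $g_\theta(z)=\sum_j\sin(z_j-\theta_j)$, with $Z$ uniform on $[0,2\pi]^d$.

### Merged and Ensemble Learners

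Let $A_n$ be the set of minimizers of $\mathbb P_n\ell_\theta$. Let $\hat\theta_n\in A_n$ be chosen by any measurable rule, possibly randomized. Applying the rule independently to each sample gives $\hat\theta^{(1)},\dots,\hat\theta^{(K)}$. We compare

$$\hat\theta_{\rm ens}=\frac1K\sum_{k=1}^K\hat\theta^{(k)}\qquad\text{and}\qquad\hat\theta_{\rm merge}=\hat\theta_N .$$

### Performance Metric

Performance is measured by the expectation of the excess risk $\mathcal E(\theta)=R(\theta)-R(\theta^*)$. Our bounds involve the expected generalization gap and its version weighted by a function $\omega\ge0$:

$$\Gamma_n=E\,(P-\mathbb P_n)\ell_{\hat\theta_n},\qquad \Gamma_n(\omega)=E\,(P-\mathbb P_n)(\omega\ell_{\hat\theta_n}).$$

Since $E\,\mathbb P_n\ell_{\hat\theta_n}\le R(\theta^*)$, we always have $E\,\mathcal E(\hat\theta_n)\le\Gamma_n$.

## Results

### Overview

Theorem 1 and Corollary 1 concern arbitrary losses and classes with symmetries. Theorem 2 bounds the bias in the classification model, where no symmetry is assumed. Theorem 3 gives matching lower bounds for halfspaces, and Theorem 4 treats regression trees. All proofs are in Appendix A.

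A *symmetry* is a family of measurable maps $\Phi_\tau$ of the sample space, defined for small $\tau$, such that $\Phi_0$ is the identity and

$$\{\ell_\theta\circ\Phi_\tau:\theta\in\Theta\}=\{\ell_\theta:\theta\in\Theta\}.$$

It preserves the class but need not preserve $P$. It has *score* $\sigma\in L^1(P)$ if the law of $\Phi_\tau(W)$ equals $(1+\tau\sigma)P+o(\tau)$ in total variation. In that case

$$P(\sigma\ell_\theta)=\frac{d}{d\tau}P(\ell_\theta\circ\Phi_\tau)\Big|_{\tau=0}$$

is the derivative of the risk along the symmetry. A *symmetry score* is any finite linear combination of such scores.

### Main Results: Bias and the Generalization Gap

**Theorem 1.** *For every $n\ge1$ and every symmetry score $\sigma\in L^2(P)$,*

$$\big|E\,P(\sigma\ell_{\hat\theta_n})\big|\le\Gamma_n(|\sigma|)+\|\sigma\|_2\Big(2\Gamma_n+\frac1n\Big).$$

*If $\sigma$ is bounded, then also*

$$\big|E\,P(\sigma\ell_{\hat\theta_n})\big|\le\|\sigma\|_\infty\,\Gamma_n .$$

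The loss need not be continuous or convex, and the class need not be finite-dimensional. When the symmetries move the parameter in every direction, Theorem 1 bounds the whole bias.

**Corollary 1.** *Let $\mu:\Theta\to\mathbb R^d$ satisfy $\|\mu(\theta)-\mu(\theta^*)\|^2\le L\,\mathcal E(\theta)$. Suppose that for each unit vector $a$ there is a symmetry score $\sigma_a$ with $\|\sigma_a\|_\infty\le L$ and*

$$\big|P(\sigma_a\ell_\theta)-a^\top(\mu(\theta)-\mu(\theta^*))\big|\le L\,\mathcal E(\theta)\quad\text{for all }\theta. \tag{1}$$

*Then*

$$E\Big\|\frac1K\sum_{k=1}^K\mu(\hat\theta^{(k)})-\mu(\theta^*)\Big\|^2\le\frac{L\,\Gamma_n}{K}+4L^2\,\Gamma_n^2 .$$

For example, let $\ell_\theta=\varphi(t-\theta^\top z)$ with $\theta\in\mathbb R^d$. The shift $t\mapsto t-\tau b^\top z$ is a symmetry, and $P(\sigma\ell_\theta)=b^\top\nabla R(\theta)$. Take $b=\nabla^2R(\theta^*)^{-1}a$, and let $\mu$ clip $\theta$ to a large ball. Near $\theta^*$, condition (1) is then Taylor's theorem for $\nabla R$, and it asks nothing of $\varphi$ itself.

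If $\Gamma_n=O(n^{-\gamma})$, Corollary 1 with $K\asymp n^\gamma$ gives squared error $O(N^{-2\gamma/(1+\gamma)})$. This improves on $N^{-\gamma}$ for every $\gamma\in(0,1)$.

A nonlinear family of boundaries usually has no symmetry with a score. The next theorem shows that the same bias bound holds nevertheless.

**Theorem 2.** *In the classification model, let $P\in\mathcal P$ and $1\le d\le n$. For every tie-breaking rule,*

$$E\|\hat\theta_n-\theta^*\|^2\le C\Big(\frac dn\Big)^{2/3}\qquad\text{and}\qquad\|E\hat\theta_n-\theta^*\|\le C\Big(\frac dn\Big)^{2/3}. \tag{2}$$

*Consequently, for every $K\ge1$,*

$$E\,\mathcal E(\hat\theta_{\rm ens})\le C\Big\{\frac1K\Big(\frac dn\Big)^{2/3}+\Big(\frac dn\Big)^{4/3}\Big\}. \tag{3}$$

*The same bound holds for the average of $\hat\theta_n$ over all ordered subsamples of size $n$ drawn without replacement from the $N$ observations.*

### Special Case: Halfspaces

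**Theorem 3.** *Let $g_\theta(z)=\theta^\top z$, and let $L$ exceed a sufficiently large absolute constant.*

1. *For all $N\ge d$, with the infimum over all classifiers $\hat h$ computed from $N$ observations,*
$$\inf_{\hat h}\sup_{P\in\mathcal P}E\,\mathcal E(\hat h)\asymp\Big(\frac dN\Big)^{4/5}.$$

2. *For all $n\ge d$, all $K\ge1$ and every tie-breaking rule,*
$$\sup_{P\in\mathcal P}E\,\mathcal E(\hat\theta_{\rm ens})\asymp\frac1K\Big(\frac dn\Big)^{2/3}+\Big(\frac dn\Big)^{4/3}.$$

Part 2 with a single sample of size $N$ shows that the merged learner has worst-case excess risk of order $(d/N)^{2/3}$. Dividing the two rates gives the following comparison.

**Corollary 2.** *Under the conditions of Theorem 3,*

$$\frac{\sup_{P\in\mathcal P}E\,\mathcal E(\hat\theta_{\rm ens})}{\sup_{P\in\mathcal P}E\,\mathcal E(\hat\theta_{\rm merge})}\asymp K^{-1/3}+\Big(\frac{K^2d}{N}\Big)^{2/3}.$$

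*The ratio tends to zero if and only if $K\to\infty$ and $K=o(\sqrt{N/d})$. The ensemble attains the minimax rate if and only if $K\asymp(N/d)^{2/5}$.*

### Special Case: Regression Trees

Let $X\in[0,1]^m$ and $Y\in[0,1]$. Fix a binary tree with $J$ internal nodes, in which node $j$ tests whether $x_{k_j}\le t_j$. The parameter $\theta=(t,\beta)\in[0,1]^{2J+1}$ consists of the thresholds and the leaf values, and $\ell_\theta$ is the squared error of the tree. The regression function need not be a tree.

**Theorem 4.** *Suppose that:*

- *$(X,Y)$ has a density $f(x,y)$ with respect to the product of Lebesgue measure and a probability measure;*
- *$1/L\le f\le L$, and $f$ is $C^2$ in $x$ with derivatives bounded by $L$;*
- *$\theta^*$ is an interior point whose thresholds on any one coordinate are distinct, and $\mathcal E(\theta)\ge\|\theta-\theta^*\|^2/L$.*

*Then, with $C$ depending on $P$ and the tree,*

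$$\|E\hat\theta_n-\theta^*\|\le Cn^{-2/3},\qquad E\,\mathcal E(\hat\theta_{\rm ens})\le C\big(K^{-1}n^{-2/3}+n^{-4/3}\big).$$

In particular, averaging $N^{2/5}$ fitted trees estimates the optimal split points at rate $N^{-2/5}$.

### Interpretation

For a smooth loss, the empirical gradient vanishes at the minimizer. Theorem 1 is a substitute that survives when the loss has no gradient, because the derivative falls on the distribution of the data. The price is the amount by which refitting on one extra observation lowers the total loss. On average this is at most $\Gamma_n$. In the classification model $\Gamma_n=O((d/n)^{2/3})$, which is the square of the estimation rate.

Splitting the data in that model multiplies the variance of each fit by $K^{2/3}$, and averaging divides it by $K$. The net factor $K^{-1/3}$ is the first term in Corollary 2. The second term comes from the squared bias. It overtakes the first at $K\asymp(N/d)^{2/5}$ and cancels the whole gain at $K\asymp(N/d)^{1/2}$.

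Banerjee, Durot and Sen (2019) found that the gain from averaging is not uniform over certain larger classes of distributions. Our bounds are uniform because (A2) controls two derivatives of the density.

## Discussion

We have bounded the bias of empirical risk minimization without expanding the estimator or approximating its distribution. For halfspaces, this determines the worst-case effect of averaging for all $d\le n$ and all $K$. Unmodified zero-one minimization followed by an average is minimax optimal over $\mathcal P$, whereas a single minimization is not.

Several ingredients have precedents. Janson (2013) and Pimentel (2014) learn about the location of a maximum by perturbing its expected value. The positivity of leave-one-out differences for empirical risk minimizers appears in Mukherjee, Niyogi, Poggio and Rifkin (2006). The monotonicity of the expected training error appears in Mak, Morton and Wood (1999). Lemma 4 below uses Lindeberg's replacement method. Avoiding logarithms through local covering numbers is a known device (Bshouty, Li and Long, 2009). The lower bound in part 1 of Theorem 3 is of the kind proved by Horowitz (1993) and Feng, Ning and Zhao (2022), and we prove it because we need it for the class $\mathcal P$. The new steps are Theorem 1, its extension in Lemma 4, and the resulting two-sided rates for the ensemble.

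The results have limitations. They are statistical, and exact zero-one minimization is computationally hard in high dimension. They concern averages of identifiable parameters, and we prove nothing about majority votes. Theorem 4 covers globally optimal trees with a fixed architecture, which include single-split stumps but not deeper greedy trees. Finally, Corollary 2 compares worst-case risks, and the bias at a particular distribution can be smaller.

## Appendix A: Calculations and Proofs

### Standard Inequalities

For a class $\mathcal F$, let $U(\mathcal F)=\sup_{f\in\mathcal F}|(\mathbb P_n-P)f|$. We use four standard facts.

**(F1)** If $\mathcal F$ is finite, $|f|\le B$, $Pf^2\le v$ and $\Lambda=\log(1+|\mathcal F|)$, then $EU(\mathcal F)\le C(\sqrt{v\Lambda/n}+B\Lambda/n)$. See van der Vaart and Wellner (1996), Lemmas 2.2.9 and 2.2.10.

**(F2)** If a class of sets has shatter coefficient $S(\cdot)$ and each set has probability at most $\varepsilon$, then the expected supremum of their empirical probabilities is at most $C(\varepsilon+n^{-1}\log(2S(2n)))$. This follows by integrating the relative deviation inequality in Boucheron, Bousquet and Lugosi (2005), Theorem 5.1.

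**(F3)** If $\mathcal F$ has envelope $F$, then $\|U(\mathcal F)\|_2\le C(EU(\mathcal F)+n^{-1}\|\max_{i\le n}F(W_i)\|_2)$. This is the Hoffmann-Jørgensen inequality; see Ledoux and Talagrand (1991), Theorem 6.20.

**(F4)** If $\mathcal F$ is a VC-subgraph class with envelope $F$, then $\|U(\mathcal F)\|_2\le C\sqrt{PF^2/n}$, where $C$ depends on the VC index. See van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1.

### The Gain from Refitting

Let $W_{n+1}$ be a fresh observation, let $V_m=\min_\theta\sum_{i\le m}\ell_\theta(W_i)$, and define

$$D=V_n+\ell_{\hat\theta_n}(W_{n+1})-V_{n+1}.$$

**Lemma 1.** *We have $0\le D\le1$ and $ED\le\Gamma_n$. For every nonnegative $\omega\in L^2(P)$,*

$$E[D\,\omega(W_{n+1})]\le\Gamma_n(\omega)+\|\omega\|_2\,(2\Gamma_n+1/n).$$

*Proof.* The bounds on $D$ follow from $V_n\le V_{n+1}\le V_n+\ell_{\hat\theta_n}(W_{n+1})$.

Let $V^{-i}$ be the minimal total loss on $W_1,\dots,W_{n+1}$ with $W_i$ removed. Evaluating each of these objectives at a minimizer for all $n+1$ points gives $\sum_{i\le n+1}V^{-i}\le nV_{n+1}$. Hence $EV_{n+1}-EV_n\ge EV_n/n$, and

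$$ED\le ER(\hat\theta_n)-EV_n/n=\Gamma_n.$$

The total loss of $\hat\theta_n$ on all $n+1$ points is $V_{n+1}+D$. Evaluating the objective of $V^{-i}$ at $\hat\theta_n$ therefore gives

$$V_{n+1}-V^{-i}\ge\ell_{\hat\theta_n}(W_i)-D.$$

Multiply by $\omega(W_i)$, average over $i\le n$, and take expectations. By exchangeability, the left side becomes

$$E[\omega(W_{n+1})(V_{n+1}-V_n)]=E\,P(\omega\ell_{\hat\theta_n})-E[D\,\omega(W_{n+1})].$$

Thus $E[D\,\omega(W_{n+1})]\le\Gamma_n(\omega)+E[D\,\mathbb P_n\omega]$. Finally, $ED^2\le\Gamma_n$, so the Cauchy–Schwarz inequality gives

$$E[D\,\mathbb P_n\omega]\le\Gamma_nP\omega+\sqrt{\Gamma_nP\omega^2/n}\le\|\omega\|_2(2\Gamma_n+1/n).\qquad\square$$

### Proofs of Theorem 1 and Corollary 1

First let $\sigma$ be the score of a single symmetry. Applying $\Phi_\tau$ to all $n+1$ observations does not change $V_{n+1}$. The joint law of the transformed observations is

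$$\Big(1+\tau\sum_{i\le n+1}\sigma(w_i)\Big)P^{\otimes(n+1)}+o(\tau)$$

in total variation. Since $V_{n+1}$ is bounded and symmetric in its arguments, it follows that $E[V_{n+1}\sigma(W_{n+1})]=0$. Also $P\sigma=0$, so $E[V_n\sigma(W_{n+1})]=0$. Therefore

$$E\,P(\sigma\ell_{\hat\theta_n})=E[D\,\sigma(W_{n+1})].$$

This identity is linear in $\sigma$, so it holds for every symmetry score. Both claims of Theorem 1 now follow from Lemma 1.

For Corollary 1, combine Theorem 1, condition (1) and $E\,\mathcal E(\hat\theta_n)\le\Gamma_n$. They show that the bias of $\mu(\hat\theta_n)$ is at most $2L\Gamma_n$ in every direction. Its total variance is at most $L\Gamma_n$, and averaging $K$ independent copies divides the variance by $K$. $\square$

### Proof of Theorem 2

Put $\delta=(d/n)^{1/3}$. Because $\Theta$ is bounded, we may assume that $\delta$ is smaller than a constant depending on $L$. We suppress the argument $z$ in $f_y$, $p$ and $g_\theta$. The total loss is integer-valued and upper semicontinuous in $\theta$, so sets of minimizers are relatively open, and extrema over them are measurable.

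**Consequences of the assumptions.** For all $s$,

$$0\le f_y(t+s)\le f_y(t)+sf_y'(t)+Ls^2/2,$$

which implies $(f_y')^2\le2Lf_y$. Integrating $f_y(t+s)+f_y(t-s)\ge2f_y(t)-Ls^2$ over $s\in[0,1]$ gives $f_y\le C$. Hence $|f_y'|\le C$ as well.

By (A1), $\|\nabla g_\theta-\nabla g_0\|\le2L$ pointwise. It follows that $\|a^\top\nabla g_\theta\|_5\le C$ for unit $a$, and that $\|g_\theta-g_{\theta'}\|_5\le C\|\theta-\theta'\|$. The risk and its gradient are

$$R(\theta)=E\Big[\int_{-\infty}^{g_\theta}f_++\int_{g_\theta}^{\infty}f_-\Big],\qquad\nabla R(\theta)=E\big[(f_+-f_-)(g_\theta)\,\nabla g_\theta\big].$$

By Hölder's inequality, the first three derivatives of $R$ have operator norm at most $C$. Let $H=\nabla^2R(\theta^*)$. Together with (A3), this gives

$$H\succeq\frac2LI,\qquad\mathcal E(\theta)\asymp\|\theta-\theta^*\|^2,\qquad\|\nabla R(\theta)-H(\theta-\theta^*)\|\le C\|\theta-\theta^*\|^2. \tag{4}$$

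Fix a unit vector $a$, and set

$$G=|a^\top\nabla g_0|+2L,\qquad\omega_a=|\psi|\,G.$$

Then $|a^\top\nabla g_\theta|\le G$ on $\Theta$. Both $\omega=1$ and $\omega=\omega_a$ satisfy

$$P\omega^5\le C,\qquad P\big(\omega^2|\ell_\theta-\ell_{\theta'}|\big)\le C\|\theta-\theta'\|. \tag{5}$$

For $\omega=1$ this follows from $f_y\le C$. For $\omega_a$, the first bound follows from (A2). The second holds because $\psi^2f_y\le2L$, so its left side is at most $4L\,E[G^2|g_\theta-g_{\theta'}|]$.

**Lemma 2.** *Let $r=\sup_{\theta\in A_n}\|\theta-\theta^*\|$. Then*

$$Er^2\le C\delta^2,\qquad\Gamma_n+|\Gamma_n(\omega_a)|\le C\delta^2,\qquad\Pr(r>1/2)\le e^{-cn}.$$

*Proof.* For $\omega\in\{1,\omega_a\}$, let

$$M_\omega(s)=\sup_{\theta\in\Theta,\ \|\theta-\theta^*\|\le s}\big|(\mathbb P_n-P)(\omega(\ell_\theta-\ell_{\theta^*}))\big|.$$

We claim that

$$\|M_\omega(s)\|_2\le C\delta^{3/2}s^{1/2}\qquad\text{for }s\ge\delta. \tag{6}$$

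It suffices to treat $s\le3$. The right side of (6) is at least of order $\delta^2$, so errors of that order can be absorbed. Put $B=\delta^{-1/2}$ and $\lambda=\log(e/\delta)$. Replacing $\omega$ by $\min(\omega,B)$ changes $EM_\omega(s)$ by at most $2B^{-4}P\omega^5\le C\delta^2$.

For the truncated weight, chain from $\theta^*$ along Euclidean nets of radii $2^{-j}s$, stopping once the radius is at most $\delta^3$. There are at most $C\lambda$ levels. Level $j$ has at most $e^{Cjd}$ links. Each link is bounded by $B$ and, by (5), has second moment at most $C2^{-j}s$. By (F1), the links contribute at most

$$C\sum_{j\le C\lambda}\big\{(2^{-j}s\,j\,\delta^3)^{1/2}+Bj\delta^3\big\}\le C\delta^{3/2}s^{1/2}+C\delta^{5/2}\lambda^2.$$

The remainder is at most $B\sup(\mathbb P_n+P)|\ell_\theta-\ell_{\theta'}|$, where the supremum is over $\|\theta-\theta'\|\le\delta^3$. These disagreement sets have probability at most $C\delta^3$. Their shatter coefficient is at most the square of that of the loss class, so Sauer's lemma gives $\log S(2n)\le Cd\lambda$. By (F2), the expected remainder is at most $C\delta^{5/2}\lambda$.

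Since $\delta^{1/2}\lambda^2\le C$, this proves (6) for the first moment. Fact (F3) upgrades it to the second moment, because

$$n^{-1}\big\|\max_i\omega(W_i)\big\|_2\le n^{-1}(nP\omega^5)^{1/5}\le Cn^{-4/5}\le C\delta^2.$$

Now define

$$\xi_\omega=\sup_{\theta\in\Theta}\frac{|(\mathbb P_n-P)(\omega(\ell_\theta-\ell_{\theta^*}))|}{\delta\max(\delta,\|\theta-\theta^*\|)}\le\sum_{j\ge0}\frac{2M_\omega(2^j\delta)}{2^j\delta^2}.$$

By (6), $\|\xi_\omega\|_2\le C$. Every $\theta\in A_n$ satisfies

$$\|\theta-\theta^*\|^2/L\le\mathcal E(\theta)\le(P-\mathbb P_n)(\ell_\theta-\ell_{\theta^*})\le\xi_1\,\delta\max(\delta,\|\theta-\theta^*\|).$$

Hence $\max(\delta,r)\le\delta(1+L\xi_1)$, which gives $Er^2\le C\delta^2$. Since $E(P-\mathbb P_n)(\omega\ell_{\theta^*})=0$, it also gives

$$|\Gamma_n(\omega)|\le\delta^2E[\xi_\omega(1+L\xi_1)]\le C\delta^2.$$

Finally, $r>1/2$ implies $M_1(3)\ge1/(4L)$, while $EM_1(3)\le1/(8L)$ for small $\delta$. The bounded differences inequality gives the last claim. $\square$

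**Lemma 3.** $E\operatorname{diam}A_n\le C\delta^2$.

*Proof.* Condition on the sample and on $\theta=\hat\theta_n$. Let $\theta'\in A_n$ and $u=\theta'-\theta$. Then

$$P|\ell_\theta-\ell_{\theta'}|=E_Z\Big|\int_0^1p(g_{\theta+su})\,u^\top\nabla g_{\theta+su}\,ds\Big|.$$

For each $s$, the integrand differs from $p(g_{\theta^*})u^\top\nabla g_{\theta^*}$ by at most $C\|u\|r\le Cr^2$ in $L^1$. By (A3),

$$\|u\|/L\le P|\ell_\theta-\ell_{\theta'}|+Cr^2.$$

On the other hand, $V_{n+1}\le V_n+\ell_{\theta'}(W_{n+1})$, so $D\ge(\ell_\theta-\ell_{\theta'})_+(W_{n+1})$. Writing $\bar D$ for the conditional mean of $D$, we get

$$P|\ell_\theta-\ell_{\theta'}|=2P(\ell_\theta-\ell_{\theta'})_++R(\theta')-R(\theta)\le2\bar D+Cr^2.$$

Thus $\operatorname{diam}A_n\le C(\bar D+r^2)$. Take expectations and apply Lemmas 1 and 2. $\square$

The next lemma takes the place of Theorem 1. It shifts the parameter inside the loss, one observation at a time.

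**Lemma 4.**

$$\big|E\,a^\top\nabla R(\hat\theta_n)\big|\le E[D\,\omega_a(W_{n+1})]+C\,E\operatorname{diam}A_n+C\sqrt d\,\Pr(r>1/2).$$

*Proof.* Let $\Pi$ be the Euclidean projection onto $\Theta$, and extend the model to $\mathbb R^d$ by $g_\theta=g_{\Pi\theta}$. This changes no minimal loss. The extended map is Lipschitz in $\theta$ with constant $\bar G=\|\nabla g_0\|+2L$, and $E\bar G\le C\sqrt d$. Let $\Theta_0$ be the closed ball of radius $1/2$ around $\theta^*$, and fix $0<\tau<1/2$.

If $S$ takes nonnegative integer values and $\ell$ takes values in $\{0,1\}$, then

$$\min(S+\ell)=\min S+\min_{\arg\min S}\ell. \tag{7}$$

For a nonempty set $A$, write $\ell_A=\min_{\theta\in A}\ell_\theta$. By (7), $D=(\ell_{\hat\theta_n}-\ell_{A_n})(W_{n+1})$.

*Step 1: shifting a set.* With $\underline g_A=\inf_{\theta\in A}g_\theta$ and $\overline g_A=\sup_{\theta\in A}g_\theta$,

$$P\ell_A=E\Big[\int_{-\infty}^{\underline g_A}f_++\int_{\overline g_A}^{\infty}f_-\Big].$$

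Define $\Delta_\tau(A)=(P\ell_{A+\tau a}-P\ell_A)/\tau$. For every $A$ we have $|\Delta_\tau(A)|\le CE\bar G\le C\sqrt d$.

Suppose now that $\theta\in A\subset\Theta_0$. For each $\theta'\in A$, the increment $g_{\theta'+\tau a}-g_{\theta'}$ is at most $\tau G$ in absolute value. It also lies within $L\tau(\operatorname{diam}A+\tau)$ of $\tau a^\top\nabla g_\theta$. Both statements pass to the increments of $\underline g_A$ and $\overline g_A$. Since $f_y$ and $f_y'$ are bounded,

$$\Big|\Delta_\tau(A)-E\big[(f_+(\underline g_A)-f_-(\overline g_A))\,a^\top\nabla g_\theta\big]\Big|\le C(\operatorname{diam}A+\tau).$$

The expectation in this display differs from $a^\top\nabla R(\theta)$ by at most

$$E\Big[G\Big(\int_{\underline g_A}^{g_\theta}|f_+'|+\int_{g_\theta}^{\overline g_A}|f_-'|\Big)\Big]=P(\omega_a(\ell_\theta-\ell_A)).$$

Both error terms increase when $A$ is enlarged. Hence, whenever $\theta\in A\subset A'\subset\Theta_0$,

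$$|\Delta_\tau(A)-a^\top\nabla R(\theta)|\le P(\omega_a(\ell_\theta-\ell_{A'}))+C\operatorname{diam}A'+C\tau. \tag{8}$$

*Step 2: an exact identity.* For $0\le k\le n+1$, let

$$v_k=E\min_{\theta\in\mathbb R^d}\Big\{\sum_{i\le k}\ell_{\theta+\tau a}(W_i)+\sum_{k<i\le n+1}\ell_\theta(W_i)\Big\}.$$

A change of variable shows that $v_{n+1}=v_0$. For $0\le k\le n$, let $A^k\subset\mathbb R^d$ be the set of minimizers of

$$S^k(\theta)=\sum_{i\le k}\ell_{\theta+\tau a}(W_i)+\sum_{k<i\le n}\ell_\theta(W_i).$$

The objectives of $v_k$ and $v_{k+1}$ differ in one term. Applying (7) to that term and relabeling the observations gives $v_{k+1}-v_k=\tau E\Delta_\tau(A^k)$. Therefore

$$\sum_{k=0}^nE\,\Delta_\tau(A^k)=0. \tag{9}$$

*Step 3: letting $\tau\to0$ with $n$ fixed.* Define

$$W_i'=(Z_i,\ T_i+\tau Y_i\bar G(Z_i),\ Y_i).$$

Let $S'$ be the total loss on $W_1',\dots,W_n'$, let $V'$ be its minimum, and let $A'$ be its set of minimizers in $\Theta$. Every margin has been increased by $\tau\bar G$, so $S'\le S^k$ everywhere for every $k$. In particular, $V'\le V_n$.

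The total variation distance between the laws of $W_i'$ and $W_i$ is at most $\tau P(|\psi|\bar G)$, which tends to zero. Thus $E(V_n-V')\to0$. Since $V_n-V'$ is a nonnegative integer, $\Pr(V'=V_n)\to1$.

Let $\Omega_\tau$ be the event that $V'=V_n$ and that every $W_i$ correctly classified by $\hat\theta_n$ satisfies

$$Y_i(T_i-g_{\hat\theta_n}(Z_i))>\tau\bar G(Z_i).$$

Correct classification means a strictly positive margin, so $\Pr(\Omega_\tau)\to1$.

On $\Omega_\tau$ we have $S^k(\hat\theta_n)\le V_n=V'\le\min S^k$. It follows that $\hat\theta_n\in A^k$ and $\Pi A^k\subset A'$ for every $k$. If $A'\subset\Theta_0$, then $A^k\subset A'$, because $\Theta_0$ lies in the interior of $\Theta$, and (8) applies. Otherwise we use the bound $C\sqrt d$. So on $\Omega_\tau$,

$$|\Delta_\tau(A^k)-a^\top\nabla R(\hat\theta_n)|\le P(\omega_a\ell_{\hat\theta_n})+\kappa(A')+C\tau,$$

where

$$\kappa(A)=-P(\omega_a\ell_A)+C\operatorname{diam}A+C\sqrt d\,\mathbf 1\{A\not\subset\Theta_0\}.$$

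All these terms are bounded uniformly in $\tau$, so the complement of $\Omega_\tau$ contributes $o(1)$ to their expectations. Convergence in total variation gives $E\kappa(A')\to E\kappa(A_n)$. Take expectations, average over $k$, use (9), and let $\tau\to0$. This yields

$$|E\,a^\top\nabla R(\hat\theta_n)|\le E\,P(\omega_a\ell_{\hat\theta_n})+E\kappa(A_n).$$

The lemma follows because $D=(\ell_{\hat\theta_n}-\ell_{A_n})(W_{n+1})$. $\square$

**Conclusion of the proof.** Lemmas 1 and 2, with $1/n\le\delta^2$, give $E[D\,\omega_a(W_{n+1})]\le C\delta^2$. Lemma 3 bounds the second term in Lemma 4. The third is at most $C\sqrt n\,e^{-cn}\le C\delta^2$. Since $a$ was arbitrary, $\|E\nabla R(\hat\theta_n)\|\le C\delta^2$. By (4),

$$\|E\hat\theta_n-\theta^*\|\le C\big(\|E\nabla R(\hat\theta_n)\|+Er^2\big)\le C\delta^2.$$

Together with Lemma 2, this proves (2). By independence,

$$E\|\hat\theta_{\rm ens}-\theta^*\|^2=\frac1KE\|\hat\theta_n-E\hat\theta_n\|^2+\|E\hat\theta_n-\theta^*\|^2, \tag{10}$$

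and (3) follows from (4). The average over all ordered subsamples is the average of $\hat\theta_{\rm ens}$ over all permutations of the data. By Jensen's inequality its mean squared error is no larger, and (4) applies again. $\square$

### Proof of Theorem 3

**A family of distributions.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\chi'|\le2$. Set $m_0(t)=t$. For $u\ne0$, set

$$b_u=|u|^{1/2}+4|u|,\qquad m_u(t)=t-u\,\chi(t/b_u).$$

Then $m_u(u)=0$, $1/2\le m_u'\le3/2$ and $|m_u''|\le C$. For $\theta\in\Theta$, let $Q_\theta$ be the law under which $(Z,T)$ is standard Gaussian in $\mathbb R^{d+1}$ and

$$E[Y\mid Z,T]=\eta_\theta(Z,T)=\tfrac12\tanh\big(m_{\theta^\top Z}(T)\big).$$

The Bayes classifier under $Q_\theta$ is the halfspace with parameter $\theta$. Write $\mathcal E_\theta$ for the excess risk under $Q_\theta$.

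We check that $Q_\theta\in\mathcal P$ when $\|\theta\|\le1$. Condition (A1) holds because the loss class has VC dimension at most $d+1$. Condition (A2) holds because $|\eta_\theta|\le1/2$, the first two derivatives of $\eta_\theta$ in $t$ are bounded, and $|\psi|\le|T|+C$. For any unit $a$, the event $\{|\theta^\top Z|\le2,\ |a^\top Z|\ge1\}$ has probability at least $1/4$. This gives the last inequality in (A3).

For the growth condition, take $\theta'\in\Theta$ with $s=\|\theta'-\theta\|\in(0,3]$, and use the same event with $a=(\theta'-\theta)/s$. Require in addition that $T$ lie between $\theta^\top Z$ and $\theta'^\top Z$, at a distance between $s/3$ and $2s/3$ from the former. The resulting region has probability at least $cs$. On it, $\eta_\theta$ and $\eta_{\theta'}$ have opposite signs and absolute values at least $cs$. Hence $\mathcal E_\theta(\theta')\ge cs^2$, which completes (A3). The same region shows that every classifier $h$ satisfies

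$$\mathcal E_\theta(h)+\mathcal E_{\theta'}(h)\ge c\|\theta-\theta'\|^2. \tag{11}$$

Finally, with $u=\theta^\top Z$ and $\|\theta\|\le1$,

$$\mathrm{KL}(Q_\theta\,\|\,Q_0)\le CE(\eta_\theta-\eta_0)^2\le CE[u^2b_u]\le C\|\theta\|^{5/2}. \tag{12}$$

**Part 1.** Draw $\theta$ uniformly from the cube $\{\pm\varepsilon/\sqrt d\}^d$, where $\varepsilon\le1$, and draw the data from $Q_\theta^{\otimes N}$. Given a learned classifier $\hat h$, let $\tilde\theta$ minimize $\mathcal E_{\theta'}(\hat h)$ over $\theta'$ in the cube. By (11), $\mathcal E_\theta(\hat h)\ge c\|\tilde\theta-\theta\|^2$.

We use the Donsker–Varadhan inequality $E_\nu F\le\mathrm{KL}(\nu\|\nu_0)+\log E_{\nu_0}e^F$. Here $\nu$ is the joint law just described, and under $\nu_0$ the data come from $Q_0^{\otimes N}$ independently of $\theta$. By (12) and Hoeffding's lemma, for every $\zeta>0$,

$$\zeta\,E\,\tilde\theta^\top\theta\le CN\varepsilon^{5/2}+\frac{\zeta^2\varepsilon^4}{2d}.$$

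Take $\zeta=d/(2\varepsilon^2)$ and $\varepsilon=c_0(d/N)^{2/5}$, with $c_0$ small. Then $E\,\tilde\theta^\top\theta\le\varepsilon^2/2$, so $E\|\tilde\theta-\theta\|^2\ge\varepsilon^2$. This proves the lower bound. The upper bound is (3) with $K=\lfloor(N/d)^{2/5}\rfloor$ and $n=\lfloor N/K\rfloor\ge d$.

**Part 2.** The upper bound is (3). For the lower bound, fix $n$ and the tie-breaking rule, and let

$$v=\sup_{P\in\mathcal P}E\|\hat\theta_n-E\hat\theta_n\|^2,\qquad b=\sup_{P\in\mathcal P}\|E\hat\theta_n-\theta^*\|.$$

By (4) and (10), the worst-case excess risk of the ensemble is of order $v/K+b^2$. Theorem 2 gives $v\le C_1\delta^2$ and $b^2\le C_1\delta^4$.

Part 1 applies to the ensemble built from any number $K'$ of samples of size $n$. Hence

$$v/K'+b^2\ge c_1(\delta^3/K')^{4/5}\qquad\text{for all }K'\ge1.$$

For $x\ge\delta^2$, choose $K'=\lceil x/\delta^2\rceil\le2x/\delta^2$ and divide by $\delta^4$. This gives

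$$\frac{v}{x\delta^2}+\frac{b^2}{\delta^4}\ge c_1(2x)^{-4/5}.$$

The first term is at most $C_1/x$, so a large constant $x$ gives $b^2\ge c\delta^4$.

Next choose a small constant $x_0$ with $c_1(2x_0)^{-4/5}\ge2C_1$. If $\delta^2\le x_0$, then $x=x_0$ gives $v\ge C_1x_0\delta^2$. If $\delta^2>x_0$, then $\delta^2/K\le\delta^4/x_0\le Cb^2$. In both cases $v/K+b^2\ge c(\delta^2/K+\delta^4)$. $\square$

### Proof of Theorem 4

Put $\delta=n^{-1/3}$. Near $\theta^*$, the order of the thresholds on each coordinate is fixed. The risk is therefore a sum of integrals of $C^2$ functions over boxes whose endpoints are thresholds, $0$ or $1$, and it is polynomial in $\beta$. So $R$ is $C^3$ near $\theta^*$, the matrix $H=\nabla^2R(\theta^*)$ is positive definite, and $\mathcal E(\theta)\asymp\|\theta-\theta^*\|^2$ on $\Theta$.

For leaf $i$, let

$$e_\theta=\partial_{\beta_i}\ell_\theta=2(\beta_i-y)\mathbf 1\{x\in\text{leaf }i\}.$$

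The classes $\{\ell_\theta-\ell_{\theta^*}\}$ and $\{e_\theta-e_{\theta^*}\}$ are semialgebraic families, and hence VC-subgraph. For $\|\theta-\theta^*\|\le s$, they have the envelope

$$Cs+C\,\mathbf 1\{\min_j|x_{k_j}-t_j^*|\le s\},$$

whose second moment is at most $Cs$ for $s\le\operatorname{diam}\Theta$. By (F4), the bound (6) holds for both classes. The argument following (6) then gives

$$E\|\hat\theta_n-\theta^*\|^2+\Gamma_n+\big|E(P-\mathbb P_n)e_{\hat\theta_n}\big|\le C\delta^2. \tag{13}$$

For each coordinate $q$ of $\theta$, we construct a bounded function $F_q$ on $\Theta$ that equals $\partial_qR$ near $\theta^*$ and satisfies $|EF_q(\hat\theta_n)|\le C\delta^2$.

For a leaf value, take $F_q(\theta)=Pe_\theta$. A fitted leaf is either empty or carries its sample mean, so $\mathbb P_ne_{\hat\theta_n}=0$. The required bound follows from (13).

For a threshold $t_j$, put $k=k_j$. Choose a smooth function $w$ on $[0,1]$ that equals $1$ near $t_j^*$ and vanishes near $0$, near $1$, and near the other optimal thresholds on coordinate $k$. Let $\Phi_\tau$ replace $x_k$ by $x_k-\tau w(x_k)$. For small $\tau$ this is an increasing diffeomorphism of $[0,1]$. Composing a tree with it applies the inverse map to the thresholds on coordinate $k$, so it is a symmetry. Its score is the bounded function $\sigma=\partial_{x_k}(wf)/f$. The function $F_q(\theta)=P(\sigma\ell_\theta)$ equals $\partial_{t_j}R$ near $\theta^*$, and Theorem 1 with (13) gives the required bound.

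By Taylor's theorem near $\theta^*$, and by boundedness elsewhere,

$$|F_q(\theta)-(H(\theta-\theta^*))_q|\le C\|\theta-\theta^*\|^2\qquad\text{on }\Theta.$$

Taking expectations at $\theta=\hat\theta_n$ and using (13) gives $\|H(E\hat\theta_n-\theta^*)\|\le C\delta^2$. This proves the bias bound, and (10) gives the risk bound. $\square$
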